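# Label Proportions Simulate Independent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP), a dataset is split at random into $n$ bags of size $k$, and each bag reports only its mean label. We prove that these $n$ numbers can be turned, in linear time, into $nk$ individual labels whose *joint* law is nearly that of the true labels under independent flips. This holds for every fixed dataset. Given a reference classifier with error $\ell$, the flip probability is $1/2-\tilde\Omega(1/\sqrt{1+k\ell})$, and for i.i.d. data we determine the best possible gap from $1/2$ up to a constant factor. Every noise-tolerant learning algorithm therefore runs on label proportions unmodified. Feeding its output back as the reference gives optimistic rates (Li et al., 2024) with no appeal to uniform convergence. Even a learner with no noise tolerance can be emulated, from about one bag per mistake on its learning curve. The simulation extends to real-valued labels.

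## 1 Introduction

There are two standard ways to hide the labels of a dataset. One is to aggregate them over random bags, which leads to LLP. The other is to flip each of them independently, which is known as randomized response (Warner, 1965) or random classification noise (Angluin and Laird, 1988).

Learning under independent noise has a large toolkit, including every statistical query algorithm (Kearns, 1998). Guarantees for LLP have instead been proved one loss function at a time, because all the examples in a bag share a single observation. Li et al. (2024) proved optimistic rates for two such losses, the debiased square loss and EasyLLP. They asked for the right dependence on $k$ and for a common explanation of the two rules.

This paper shows that aggregation can simulate independent noise, at a level that improves as the learner does. The cost of aggregation can then be bounded for all learning algorithms at once.

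**Problem Formulation.** Write $N=nk$. In the *fixed dataset model*, $y\in\{0,1\}^N$ is arbitrary and $[N]$ is partitioned uniformly at random into bags $B_1,\dots,B_n$ of size $k$. The learner sees the partition, any features, and the proportions $\alpha_i=\frac1k\sum_{j\in B_i}y_j$. In the *i.i.d. model*, the $N$ examples are drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. The error of a classifier is $\mathcal L(f)=\Pr[f(x)\ne y]$.

For $\rho\in(0,1/2]$, put $q_\rho(u)=\frac{1-\rho}2+\rho u$ and $\mathrm{RR}_\rho(y)=\bigotimes_j\mathrm{Ber}(q_\rho(y_j))$. This flips each label independently with probability $(1-\rho)/2$. Let $\mathcal D_\rho$ be $\mathcal D$ with its label flipped in this way. We call $\rho$ the *advantage*.

We write $P\preceq_{\tau,\delta}Q$ if
$$P(E)\le(1+\tau)\,Q(E)+\delta\quad\text{for every event }E .$$
This relation is preserved by mixing and by randomized post-processing, and it implies $\mathrm{TV}(P,Q)\le\tau+\delta$. Already for $\tau=1$, an algorithm that fails with probability $\delta$ under $Q$ fails with probability at most $3\delta$ under $P$.

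**Notation.** The letters $c,C$ denote positive universal constants. We set $\Lambda=\log(8n/\delta)\ge 2$, and $\tilde O$ hides factors polylogarithmic in $n$, $k$ and $1/\delta$.

### 1.1 Our Contributions

**Simulating Label Noise (Section 2):** Our main theorem gives a linear-time procedure with the following guarantee. From the proportions and any reference labeling of error $\ell$, it outputs $z\in\{0,1\}^N$ with
$$\mathrm{Law}(z)\preceq_{\tau,\delta}\mathrm{RR}_\rho(y),\qquad \rho=\tilde\Omega\Big(\frac{\tau}{\sqrt{1+k\ell}}\Big).$$
No example is discarded, and no function class or data distribution is assumed. A similar statement holds for labels in $[0,1]$.

**Optimistic Rates for Any Noise-Tolerant Learner (Section 3):** Suppose a learner attains error $\varphi(N\rho^2)$ from $N$ noisy examples. We show that $O(\log k)$ calls to it attain error $\varphi(\tilde\Omega(n/\varepsilon))$ from $n$ bags, where $\varepsilon\ge 1/k$ is a fixed point determined by $\varphi$. We illustrate this with empirical risk minimization (ERM) and with a polynomial-time learner for large-margin halfspaces.

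**Learners Without Noise Tolerance (Section 4):** Any supervised learner can be emulated from a number of bags close to the area under its learning curve. A supervised rate of $t^{-\nu}$ from $t$ examples becomes $\tilde O((nk)^{-\nu}+n^{-\nu/(1-\nu)})$. We also prove a converse: at error levels above $1/k$, every LLP rule is matched by our reduction applied to some noise-tolerant learner.

**Lower Bounds (Section 5):** The largest advantage at which $nk$ examples can be simulated is $\Theta(1/\sqrt{1+k\ell})$, with no logarithmic gap. The exponents in Section 4 are also optimal.

### 1.2 Related Work

**Learning from Label Proportions.** Yu et al. (2014) analyzed proportion matching, and Busa-Fekete et al. (2023) introduced EasyLLP. For VC dimension $d$ and best error $L^\star$, Li et al. (2024) obtained excess risk $\tilde O(k^2d/n+k\sqrt{L^\star d/n})$. Busa-Fekete et al. (2025) removed the polynomial factors of $k$ for finite classes under square loss by centering and clipping bag residuals. Applebaum et al. (2025) treated general losses, and Ma et al. (2026) study moment matching. Each of these works analyzes a particular estimator. Our procedure also uses centered residuals, and what is new is control of the joint law of its output.

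**Label Noise and Privacy.** The closest idea is due to Scott and Zhang (2020) and Zhang et al. (2022). They view bags with different class priors as noisy class-conditional samples and analyze specific corrected losses. For random bags all the priors coincide. The signal then lies in the fluctuations of the counts, and conditioning on the counts makes the examples dependent. Busa-Fekete et al. (2024) compare aggregation with randomized response through label inference attacks. To our knowledge, it was not known that the first mechanism simulates the second on the whole dataset.

**Permutation Mixtures.** Lemma 1 below follows the symmetric polynomial expansions of Roos (2000) and Han and Niles-Weed (2024). We prove the version we need, which allows a small mismatch of means and controls high moments.

## 2 Simulating Label Noise

Let $f_1,\dots,f_N\in\{0,1\}$ be reference labels, and let $i(j)$ be the bag containing $j$. Define the residuals $r_j=y_j-f_j$, their mean $\bar r$, and the bag sums $R_i=\sum_{j\in B_i}r_j$. The learner can compute every $R_i$, and hence $\bar r$. Define the pseudo-labels
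$$\tilde y_j=f_j+R_{i(j)}-(k-1)\bar r. \tag{1}$$

The procedure $\mathrm{Sim}(f,\rho)$ draws $z_j\sim\mathrm{Ber}(q_\rho(\tilde y_j))$ independently, with the parameter clipped to $[0,1]$. It then *forgets the partition*. In the i.i.d. model it takes $f_j=f(x_j)$ and returns the pairs $(x_j,z_j)$ in uniformly random order.

Eq. (1) contains both rules studied by Li et al. For $f=0$ it reads $\tilde y_j=k(\alpha_{i(j)}-\hat p)+\hat p$, where $\hat p$ is the sample mean of the labels. This is the EasyLLP weight. For general $f$, the debiased square loss is $\hat L_{\rm DSQ}(f)=\frac1N\sum_iR_i^2-(k-1)\bar r^2$, and differentiating in the vector $f$ gives
$$\tilde y=f-\tfrac N2\nabla\hat L_{\rm DSQ}(f).$$

### 2.1 Main Result: Proportions Simulate Independent Flips

**Theorem 1.** *There is a universal $c\in(0,1/2]$ such that the following holds. Let $n,k\ge1$, let $\tau,\delta\in(0,1]$, and suppose*
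$$0<\rho\le\frac{c\,\tau}{\Lambda^{3/2}\sqrt{kv+\Lambda}} .$$

*(a) For all fixed $y,f\in\{0,1\}^N$ with $\frac1N\sum_j(r_j-\bar r)^2\le v$, the output $z$ of $\mathrm{Sim}(f,\rho)$ satisfies $\mathrm{Law}(z)\preceq_{\tau,\delta}\mathrm{RR}_\rho(y)$.*

*(b) For every $\mathcal D$ and every fixed classifier $f$ with $\mathrm{Var}(y-f(x))\le v$, the output has law $\preceq_{\tau,\delta}\mathcal D_\rho^{\,N}$.*

The error of $f$ is always a valid choice of $v$. We make three remarks.

- **The theorem is about the joint law.** It is easy to see that one pseudo-label is the true label plus noise of variance about $kv$. Keeping one example per bag would remove the dependence within bags, at the cost of a factor $k$ in sample size. The theorem keeps all $nk$ examples.
- **The centering must be in-sample.** Suppose $\bar r$ in (1) is replaced by its exact population value. Then the conditional mean of $\sum_jz_j$ is displaced by about $\rho(k-1)\sqrt{Nv}$, which exceeds the natural scale $\sqrt N$ once $\rho\gg1/(k\sqrt v)$. Li et al. conjectured that EasyLLP does not need sample splitting. For our procedure it is harmful.
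- **Attacks transfer as well as learners.** A label inference attack on $\mathrm{RR}_\rho$ yields one on random aggregation. An attacker with a better prior guess $f$ can use a larger $\rho$.

The proof uses two lemmas, both proved in Appendix A. The first says that shuffled coins with nearly equal biases look i.i.d., however many coins there are.

**Lemma 1.** *Partition $[N]$ into at most $K$ cells. For each cell $S$, let $q_S\in[1/4,3/4]$, and let the numbers $q_j\in[0,1]$ satisfy*
$$\max_{j\in S}|q_j-q_S|\le\beta,\qquad\Big|\sum_{j\in S}(q_j-q_S)\Big|\le\beta\sqrt{|S|}. \tag{2}$$
*Permute the $q_j$ uniformly within each cell, independently across cells, and then draw independent bits with these biases. Let $P$ be the resulting law, and let $Q=\bigotimes_S\mathrm{Ber}(q_S)^{\otimes S}$. If $p\ge2$, $\tau\in(0,1]$ and $\beta\le\tau/(230K\sqrt p)$, then $P\preceq_{\tau,e^{-p}}Q$.*

The second says that, over any fixed set, the noise contributed by bag-mates adds up as independent noise would.

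**Lemma 2.** *Let $u\in[-b,b]^N$ satisfy $\sum_ju_j=0$ and $\frac1N\sum_ju_j^2\le v$. For a uniformly random partition, put $\xi_j=\sum_{j'\in B_{i(j)}\setminus\{j\}}u_{j'}$. Let $p\ge\max\{2,\log n\}$ and $\sigma_p=\sqrt{kvp}+bp$. Then for every fixed $S\subseteq[N]$,*
$$\Big\|\max_j|\xi_j|\Big\|_p\le C\sigma_p,\qquad\Big\|\sum_{j\in S}\xi_j\Big\|_p\le C\sigma_p\sqrt{p|S|}.$$

**Proof of Theorem 1.** We condition on enough information to determine the proportions, while leaving the examples exchangeable.

**Step 1.** Split $[N]$ into at most four cells according to the value of $(f_j,y_j)$. Call the array of counts $|B_i\cap S|$, over all bags and cells, the *table*. The table determines every $R_i$. Given the table, the members of each cell are assigned to bags uniformly subject to the counts, independently across cells.

Within a cell, $\tilde y_j$ depends on $j$ only through $i(j)$. So, given the table, the biases $q_j=q_\rho(\tilde y_j)$ in each cell form a uniformly random permutation of a fixed list. This is the setting of Lemma 1. We take $q_S=q_\rho(y_j)$ for $j\in S$, so that $Q=\mathrm{RR}_\rho(y)$.

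**Step 2.** Let $u_j=r_j-\bar r$. By (1), $\tilde y_j-y_j=\xi_j$, so $q_j-q_S=\rho\xi_j$. Apply Lemma 2 with $b=2$ and $p=\Lambda$, together with Markov's inequality $\Pr[|X|>e\|X\|_p]\le e^{-p}$. With probability at least $1-5e^{-\Lambda}$, condition (2) holds in all cells with
$$\beta=C\rho\Lambda\sqrt{kv+\Lambda}.$$
This event depends only on the table. For small enough $c$ we have $\beta\le\tau/(920\sqrt\Lambda)$, and in particular no clipping occurs on this event.

**Step 3.** Apply Lemma 1 with $K=4$ to each such table and average over tables. This proves (a) with additive error $6e^{-\Lambda}$.

**Step 4.** In the i.i.d. model, the randomly reordered examples are i.i.d. The induced partition is uniform and independent of them. By Bernstein's inequality, with probability at least $1-e^{-\Lambda}$,
$$\frac1N\sum_j(r_j-\bar r)^2\le\frac1N\sum_j(r_j-\mathbb Er)^2\le2v+\frac{C\Lambda}N .$$
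Replacing $v$ by the right side changes $kv+\Lambda$ by at most a constant factor. So, after decreasing $c$, we may apply (a) conditionally on the examples. The total additive error is $7e^{-\Lambda}\le\delta$. ∎

### 2.2 Real-Valued Labels

With real labels all the residuals may be distinct, so the cells of Step 1 become singletons. We recover large cells by adding Gaussian noise to the bag sums. The noisy sums then behave as if each example had one of a few hidden types.

**Theorem 2.** *Let $y,f\in[0,1]^N$ be fixed, and suppose $\frac1N\sum_j(y_j-f_j)^2\le v$ for a known $v\in[1/k,1]$. Let $\tau,\delta\in(0,1]$ and*
$$0<\rho\le \frac{c\,\tau}{\sqrt{kv}\,\log^5(8N/\delta)}.$$
*A linear-time procedure, given $f$, the random bags and their mean labels, outputs $z\in\{0,1\}^N$ with $\mathrm{Law}(z)\preceq_{\tau,\delta}\bigotimes_j\mathrm{Ber}(q_\rho(y_j))$.*

This covers regression from aggregate responses, as well as soft reference predictors for binary labels. The proof is in Appendix B.

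## 3 Noise-Tolerant Learners

A better reference permits a larger advantage, which in turn yields a better classifier. We now iterate this.

Fix a sample size $N'$ and a confidence $\delta$. A learner $\mathcal A$ has *noisy learning curve* $\varphi$ on $\mathcal D$ if $\varphi$ is nonincreasing and the following holds for each $\rho\in(0,1/2]$. Given $\rho$ and $N'$ i.i.d. examples from $\mathcal D_\rho$, the learner returns $g$ with $\mathcal L(g)\le\varphi(N'\rho^2)$ with probability at least $1-\delta$. This is required only for the distribution at hand.

Let $T=\lceil\log_2k\rceil+1$ and $m=\lfloor n/(2T)\rfloor$. Start from $f^{(0)}=0$, and for $t=1,\dots,T$ do the following.

1. Take $\lceil20\Lambda\rceil$ fresh pairs of bags. Let $V_t$ be the largest value of $(R-R')^2$ over these pairs, with residuals taken relative to $f^{(t-1)}$.
2. Set $\rho_t=c\Lambda^{-3/2}(V_t+2\Lambda)^{-1/2}$, with $c$ from Theorem 1.
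3. Run $\mathrm{Sim}(f^{(t-1)},\rho_t)$ on $m$ fresh bags. Give the result and $\rho_t$ to $\mathcal A$, and call its output $f^{(t)}$.

### 3.1 Main Result: Optimistic Rates for Any Noise-Tolerant Learner

**Theorem 3.** *Let $\Gamma=CT\Lambda^5$ and $n\ge\Gamma$. Suppose $\mathcal A$ has noisy learning curve $\varphi$ on $\mathcal D$ at sample size $mk$. Let $\varepsilon\ge1/k$ satisfy*
$$\varphi\Big(\frac n{\Gamma\ell}\Big)\le\frac\ell2\qquad\text{for all }\ell\ge\varepsilon. \tag{3}$$
*Then with probability at least $1-4T\delta$,*
$$\mathcal L(f^{(T)})\le\varphi\Big(\frac n{\Gamma\varepsilon}\Big).$$

The rule needs to know neither $\varphi$ nor $\varepsilon$. No constant multiplies $\varphi$ in the conclusion, so bounds on excess risk are preserved.

**Proof.** Since $n\ge\Gamma$, the rule uses at most $n$ bags and $m\ge n/(4T)$. Condition on the rounds before $t$, and put $v=\mathrm{Var}(y-f^{(t-1)}(x))\le\mathcal L(f^{(t-1)})$. We claim that with probability at least $1-\delta$,
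$$kv-1\le V_t\le C\Lambda(kv+\Lambda). \tag{4}$$

The variable $\Delta=R-R'$ is a sum of $k$ independent symmetric terms, each bounded by $2$ and of variance $2v$. The upper bound in (4) follows from Fact 1 with $p=4\Lambda$ and a union bound over the pairs. The lower bound is trivial if $kv<1$. Otherwise $\mathbb E\Delta^4\le3(2kv)^2+8kv\le5(\mathbb E\Delta^2)^2$, and the Paley–Zygmund inequality gives $\Pr[\Delta^2\ge kv]\ge1/20$. All the pairs then miss this event with probability at most $e^{-\Lambda}$. This proves the claim.

On the event (4), Theorem 1(b) applies with $\tau=1$, and
$$mk\rho_t^2\ge\frac{n}{\Gamma\max\{\mathcal L(f^{(t-1)}),1/k\}}.$$
The learner therefore attains $\varphi$ at the right side, except with probability $3\delta$.

If every round succeeds, induction with (3) gives $\mathcal L(f^{(t)})\le\max\{2^{-t},\varepsilon\}$. Hence $\mathcal L(f^{(T-1)})\le\varepsilon$, and the last round gives the theorem. ∎

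### 3.2 Two Examples

**Corollary 1.** *Suppose $\varphi(s)=L^\star+\sqrt{L^\star a/s}+a/s$ with $a\ge1$, and let $n\ge8\Gamma a$. With probability at least $1-4T\delta$,*
$$\mathcal L(f^{(T)})\le L^\star+O\bigg(L^\star\sqrt{\frac{\Gamma a}n}+\sqrt{\frac{L^\star\Gamma a}{nk}}+\frac{\Gamma a}{nk}\bigg).$$

**Proof.** We have $\varphi(n/(\Gamma\ell))\le2L^\star+\ell/4$, so (3) holds with $\varepsilon=8L^\star+1/k$. Substitute this value into Theorem 3. ∎

Ordinary ERM over a class $\mathcal F$ has such a curve, with $L^\star=\inf_{f\in\mathcal F}\mathcal L(f)$ (Appendix C). One may take $a=\tilde O(\mathrm{VC}(\mathcal F))$, or $a=C\log(2|\mathcal F|/\delta)$ for a finite class. When $L^\star\le1/k$, the bound is the optimistic rate for $nk$ fully labeled examples, up to logarithmic factors. The reduction also preserves running time, as the next example shows.

**Corollary 2.** *Suppose $\|x\|\le1$ and $(2y-1)\langle w^\star,x\rangle\ge\gamma$ almost surely, for some unit vector $w^\star$. If $n\ge\Gamma$, a polynomial-time rule attains, with probability at least $1-4T\delta$, error*
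$$\tilde O\Big(\frac1{\gamma^2n}+\frac1{\gamma\sqrt{nk}}\Big).$$

**Proof.** A noise-corrected Perceptron has $\varphi(s)=C\gamma^{-1}\sqrt{\log(2/\delta)/s}$ (Appendix C). Condition (3) then holds with $\varepsilon=\tilde O(1/(\gamma^2n))+1/k$. ∎

## 4 Learners Without Noise Tolerance

If running time is not a concern, noise tolerance can be dropped. Let $\mathcal A$ be any supervised learner, and let $\varepsilon_t$ be its expected error after $t$ clean examples from $\mathcal D$. The area $\sum_{t<m}\varepsilon_t$ under this curve is the expected number of mistakes $\mathcal A$ makes when it predicts $m$ labels one at a time.

**Theorem 4.** *Let $m\le k\lfloor n/2\rfloor$ and $M\ge1+\sum_{t=0}^{m-1}\varepsilon_t$ be given, and suppose $n\ge M\cdot\mathrm{polylog}(nk)$. There is an LLP rule, using $\mathcal A$ as a black box, whose error is*
$$O(\varepsilon_m)+\tilde O\big(M/(nk)\big)$$
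*with probability at least $2/3$.*

**Proof.** We use the enumeration idea of Ben-David et al. (2009) and Hopkins et al. (2022). Fix the random seed of $\mathcal A$, and take $m$ instances from the first $\lfloor n/2\rfloor$ bags. Consider all labelings of these instances on which $\mathcal A$, run sequentially, makes at most $10M$ mistakes. Such a labeling is determined by the positions of the mistakes, so there are at most $(m+1)^{10M}$ of them. Train $\mathcal A$ on each one to obtain a finite class $\mathcal F$.

By Markov's inequality, with probability at least $0.8$ the true labeling is on the list and its classifier has error at most $10\varepsilon_m$. Now apply Corollary 1 to ERM over $\mathcal F$, using the remaining bags, with $\delta=1/(40T)$ and $a=\tilde O(M)$. ∎

Suppose $\varepsilon_t=O(t^{-\nu})$ for a fixed $\nu\in(0,1)$. Then we may take $M=O(m^{1-\nu})$, and the largest admissible $m$ gives error
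$$\tilde O\big((nk)^{-\nu}+n^{-\nu/(1-\nu)}\big). \tag{5}$$
So the supervised rate on all $nk$ examples is kept for bag sizes up to $k\approx n^{\nu/(1-\nu)}$. For larger bags, $n$ proportions still give a better exponent than $n$ individual labels. No capacity bound on $\mathcal A$ is involved, so this applies to over-parameterized models.

**A converse.** The simulation throws away the exact counts, and another rule might exploit them. At error levels above $1/k$, this gains at most a constant factor in error and logarithmic factors in the number of bags.

**Proposition 1.** *Fix an LLP rule that uses $n_0$ bags. There is a noise-tolerant learner with the following property. On every $\mathcal D$ where the rule has error at most $\varepsilon_0$ with probability at least $1/2$, Theorem 3 applied to this learner gives error $O(\varepsilon_0+1/k)$ from $\tilde O(n_0)$ bags.*

**Proof.** The learner uses the instances in the first half of its sample to form $\lceil\log_2(2/\delta)\rceil$ disjoint groups of $n_0$ bags. On each group it runs the rule, with a fresh seed, on all $(k+1)^{n_0}$ possible vectors of counts. With probability at least $1-\delta/2$, one of the outputs has error at most $\varepsilon_0$.

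The learner then runs ERM over these outputs on the second half of its sample. This gives $\varphi(s)=2\varepsilon_0+a/s$ with $a=\tilde O(n_0)$. For a suitable $n=\tilde O(n_0)$, the sample size $mk$ suffices for this construction and $n\ge4\Gamma a$. Then (3) holds with $\varepsilon=8\varepsilon_0+1/k$. ∎

## 5 Lower Bounds

Fix $n$, $k$ and $\ell\in(0,1/2]$. A *$\tau$-simulator* with advantage $\rho$ and length $m$ is a randomized map that receives a classifier $f$ and $n$ i.i.d. bags. Whenever $\mathcal L(f)\le\ell$, its output must be within total variation $\tau$ of $\mathcal D_\rho^{\,m}$.

**Theorem 5.** *(a) For every $\tau\in(0,1)$ there is $c_\tau>0$ such that a linear-time $\tau$-simulator of length $nk$ exists for each $\rho\le c_\tau/\sqrt{1+k\ell}$.*

*(b) If $|\mathcal X|\ge3$, every $\frac1{10}$-simulator satisfies $m\rho^2\le600\,n/\ell$.*

For fixed $\tau\le1/10$, the best advantage at length $nk$ is therefore $\Theta(1/\sqrt{1+k\ell})$, uniformly in $n$, $k$ and $\ell$. When $\ell\ge 1/k$, no other length improves the effective sample size $m\rho^2$ by more than a constant factor. Part (a) replaces (1) by a bounded trigonometric pseudo-label, which removes the logarithms.

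**Proposition 2.** *For each $\nu\in(0,1)$ there is a family of distributions on which one supervised learner has $\varepsilon_t=O(t^{-\nu})$, while every LLP rule has error*
$$\Omega\big((nk)^{-\nu}+(n\log(k+1))^{-\nu/(1-\nu)}\big)$$
*with probability at least $0.8$ on some member of the family.*

Thus (5) is tight up to logarithmic factors. Both results are proved in Appendix D.

## 6 Discussion

Random aggregation can simulate independent label noise, and the attainable noise level is set by the number of errors $k\ell$ that a reference classifier makes in a typical bag. This gives a source of optimistic rates in LLP that does not depend on the function class. It also relates the two rules of Li et al.: EasyLLP supplies the pseudo-labels of the first round, and gradients of the debiased square loss supply those of later rounds.

Several questions remain open. Our advantage decreases with $\tau$, and we do not know whether negligible total variation is possible at nearly the same advantage. We have not treated multiclass histograms, where the dependence on the number of classes needs a new argument. The rules of Section 4 take exponential time. Finally, Theorem 3 uses fresh bags in each round, whereas practical training reuses them.

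## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Fix a cell $S$ of size $m\ge1$, and write $q=q_S$. Put
$$\psi_j=\frac{z_j-q}{\sqrt{q(1-q)}},\qquad a_j=\frac{q_j-q}{\sqrt{q(1-q)}},\qquad\beta'=\frac{4\beta}{\sqrt3}.$$
The density of $\mathrm{Ber}(q_{j'})$ with respect to $\mathrm{Ber}(q)$, evaluated at $z_j$, is $1+a_{j'}\psi_j$. Averaging over permutations, the likelihood ratio on this cell is
$$g_S=1+\sum_{h=1}^m\frac{e_h(a)}{\binom mh}\sum_{I\subseteq S,\,|I|=h}\ \prod_{j\in I}\psi_j ,$$
where $e_h$ is the elementary symmetric polynomial of degree $h$. The products are orthonormal under $Q$. So the term of degree $h$ has $L^2(Q)$ norm $|e_h(a)|\binom mh^{-1/2}$.

For complex $w$ we have $|1+w|\le\exp(\mathrm{Re}\,w+|w|^2/2)$. By (2), on the circle $|\zeta|=\sqrt{h/m}/\beta'$,
$$\Big|\prod_{j\in S}(1+\zeta a_j)\Big|\le\exp\big(|\zeta|\beta'\sqrt m+|\zeta|^2\beta'^2m/2\big)\le e^{3h/2}.$$
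Cauchy's estimate for the coefficient of $\zeta^h$, together with $\binom mh\ge(m/h)^h$, gives
$$|e_h(a)|\le(e^{3/2}\beta')^h\tbinom mh^{1/2}.$$

Put $x=21\beta\sqrt p$. By Fact 2, the term of degree $h$ has $L^p(Q)$ norm at most $x^h$. Hence $\|g_S-1\|_p\le2x$.

The full likelihood ratio is $g=\prod_Sg_S$, and its factors are independent under $Q$. Therefore
$$\|g-1\|_p\le(1+2x)^K-1\le4Kx\le\tau/e .$$
Finally, for any event $E$,
$$P(E)\le(1+\tau)Q(E)+\mathbb E_Q\big[|g-1|\,\mathbf 1\{|g-1|>\tau\}\big],$$
and the last term is at most $\tau^{1-p}\|g-1\|_p^p\le e^{-p}$. ∎

### A.2 Proof of Lemma 2

Assume $k\ge2$, since otherwise $\xi=0$. By Fact 1, each bag sum of $u$ has $L^p$ norm at most $C\sigma_p$. Taking the maximum over bags costs a factor $n^{1/p}\le e$. Each $\xi_j$ differs from its bag sum by at most $b$, which proves the first bound.

For the second bound, note that $\sum_j\xi_j=(k-1)\sum_ju_j=0$. With $a_j=\mathbf 1\{j\in S\}-|S|/N$, it follows that
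$$Z:=\sum_{j\in S}\xi_j=\sum_i\ \sum_{j\ne j'\in B_i}a_ju_{j'} .$$

Split each bag uniformly at random into a left part of size $k_0=\lfloor k/2\rfloor$ and a right part. Let $H$ be the union of the left parts, and let $W_i$ be the sum of $u$ over the right part of $B_i$. Define $Z'=\sum_{j\in H}a_jW_{i(j)}$.

An ordered pair in a bag is split left–right with probability $\kappa=\frac{k_0(k-k_0)}{k(k-1)}\ge\frac14$. Hence $\mathbb E[Z'\mid\text{partition}]=\kappa Z$, and Jensen's inequality gives $\|Z\|_p\le4\|Z'\|_p$.

Let $\bar W$ be the mean of the $W_i$, and let $W^*=\max_i|W_i|$. As above, $\|W^*\|_{2p}\le C\sigma_p$. We can write
$$Z'=\sum_{j\in S\cap H}\big(W_{i(j)}-\bar W\big)+\Big(|S\cap H|-\frac{k_0}k|S|\Big)\bar W .$$

Given the right parts, the members of $H$ are placed uniformly in the left slots. The first term is then a centered sum of at most $|S|$ draws without replacement from values in $[-W^*,W^*]$. By Fact 1, its conditional $L^p$ norm is at most $CW^*\sqrt{p|S|}$.

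In the second term, the bracket is a centered hypergeometric variable with $|S|$ draws, so its $L^{2p}$ norm is at most $C\sqrt{p|S|}$. Since $|\bar W|\le W^*$, the Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2

Write $\lambda=\log(8N/\delta)$. We obtain additive error $O(\delta)$, which suffices after rescaling $\delta$.

**The procedure.** Let $\omega^2=C_0kv\lambda$ for a large constant $C_0$, and let $G_i$ be independent standard Gaussians. Set
$$R_i'=R_i+\omega G_i,\qquad w_i=R_i'-\frac1n\sum_{i'}R'_{i'}+\bar r .$$
Draw $z_j'\sim\mathrm{Ber}(\frac12+2\rho w_{i(j)})$, with clipping. Independently for each $j$, output $z'_j$ with probability $1/2$, and otherwise output a draw from $\mathrm{Ber}(\frac12+\rho(2f_j-1))$. By post-processing, it is enough to show
$$\mathrm{Law}(z')\preceq_{\tau,O(\delta)}\bigotimes_j\mathrm{Ber}\big(\tfrac12+2\rho r_j\big).$$

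**Hidden types.** We use discrete Gaussian smoothing, as in Peikert (2010). Let $s_j$ be the smallest number in $\{2^t\sqrt v:t=0,1,\dots\}$ that is at least $|r_j|$. Then $s_j\le2$ and $\frac1N\sum_js_j^2\le5v$, and the $s_j$ take $O(\lambda)$ distinct values.

Fix $j$ and drop the subscript. Let $h=s/\sqrt\lambda$, and let $\phi_w$ be the $\mathcal N(0,w^2)$ density. For $w\in\{s,s/\sqrt2\}$, Poisson summation gives
$$\Theta_w(\mu):=h\sum_{t\in h\mathbb Z}\phi_w(t-\mu)=1+O(\eta)\quad\text{uniformly in }\mu,\qquad\eta=e^{-\pi^2\lambda}.$$
Let $b$ take the value $t\in h\mathbb Z$ with probability $h\phi_s(t-r)/\Theta_s(r)$. Completing squares shows two things.

- For an independent standard Gaussian $G$, the density of $b+sG$ at $x$ is
$$\phi_{\sqrt2s}(x-r)\,\frac{\Theta_{s/\sqrt2}((x+r)/2)}{\Theta_s(r)}=(1+O(\eta))\,\phi_{\sqrt2s}(x-r).$$
In particular, $|\mathbb Eb-r|=O(\eta)$.
- For all real $u$, $\mathbb Ee^{u(b-r)}=e^{u^2s^2/2}\,\Theta_s(r+us^2)/\Theta_s(r)\le(1+O(\eta))e^{u^2s^2/2}$.

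Draw the $b_j$ independently of each other and of the partition. Define
$$R''_i=\sum_{j\in B_i}b_j+\omega_iG_i,\qquad\omega_i^2=\Big(\omega^2-\sum_{j\in B_i}s_j^2\Big)_+ .$$
By Fact 1, with probability $1-O(\delta)$ every bag has $2\sum_{j\in B_i}s_j^2\le\omega^2$. For such a partition, allot Gaussian variance $2s_j^2$ to each $r_j$ in $R'$ and variance $s_j^2$ to each $b_j$ in $R''$. The remaining variances agree. By the first bullet, $R'$ and $R''$ are within total variation $O(N\eta)=O(\delta)$. We may therefore analyze the procedure with $R''$ in place of $R'$.

By the second bullet, with probability $1-O(\delta)$,
$$|b_j-r_j|\le3s_j\sqrt\lambda\ \text{ for all }j,\qquad|\bar b-\bar r|\le C\sqrt{\lambda/N}. \tag{6}$$
Fix such a $b$, and let the cells be the level sets of $(s_j,b_j)$. Since $|b_j|\le4s_j\sqrt\lambda$, there are $K=O(\lambda^2)$ cells.

**Verifying (2).** Let $\xi$ be as in Lemma 2 for $u=b-\bar b$, and put $\zeta_i=\omega_iG_i-\frac1n\sum_{i'}\omega_{i'}G_{i'}$. Then
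$$w_{i(j)}-b_j=\xi_j+(\bar r-\bar b)+\zeta_{i(j)} .$$
We claim that, with probability $1-O(\delta)$, each of the three terms is $O(\lambda^2\sqrt{kv})$ uniformly in $j$, and its sum over each cell $S$ is $O(\lambda^2\sqrt{kv|S|})$.

For $\xi$, apply Lemma 2 with $p=2\lambda$. Here $u$ is bounded by $O(\sqrt\lambda)$ and has mean square $O(\lambda v)$. For $\bar r-\bar b$, use (6).

For $\zeta$, the maximum is $O(\omega\sqrt\lambda)$. Its sum over $S$ equals $\sum_iA_i\omega_iG_i$, where $A_i=|S\cap B_i|-|S|/n$. Fact 1 gives $\max_i|A_i|\le C(\sqrt{\lambda|S|/n}+\lambda)$ for all cells, with probability $1-O(\delta)$. It follows that $\sum_iA_i^2\le C\lambda^2|S|$. This is immediate if $|S|\ge n$, and otherwise it follows from $\sum_i|A_i|\le2|S|$. A Gaussian tail bound now proves the claim.

**Conclusion.** The table and the $G_i$ determine every $w_i$. Given them, the assignment within each cell is uniform, as in Step 1 of Theorem 1. So Lemma 1 applies with $q_S=\frac12+2\rho b_j$, $p=2\lambda$ and $\beta=C\rho\lambda^2\sqrt{kv}$. Its hypothesis on $\beta$ holds because $K\sqrt p=O(\lambda^{5/2})$. Thus, for each $b$ satisfying (6),
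$$\mathrm{Law}(z'\mid b)\preceq_{\tau,O(\delta)}\bigotimes_j\mathrm{Ber}\big(\tfrac12+2\rho b_j\big).$$

Let $b_j^\circ=b_j$ if $|b_j-r_j|\le3s_j\sqrt\lambda$, and let $b_j^\circ=r_j$ otherwise. The $b_j^\circ$ are independent. Averaging over $b$ therefore gives
$$\mathrm{Law}(z')\preceq_{\tau,O(\delta)}\bigotimes_j\mathrm{Ber}\big(\tfrac12+2\rho\,\mathbb Eb_j^\circ\big).$$
The two bullets and Cauchy–Schwarz give $|\mathbb Eb_j^\circ-r_j|=O(e^{-2\lambda})$. Replacing $\mathbb Eb_j^\circ$ by $r_j$ for all $j$ thus costs $O(\delta)$ in total variation. ∎

## Appendix C. Noisy Learning Curves for Section 3.2

Both arguments are standard. In this appendix $N$ denotes the number of noisy examples, and $s=N\rho^2$.

**ERM.** Let $g$ minimize the noisy empirical error. Let $f^\star\in\mathcal F$ attain $L^\star$; if the infimum is not attained, a function within $1/N$ of it changes only the constants. Put $\Delta=\mathcal L(g)-L^\star$.

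The noisy loss of $g$ minus that of $f^\star$ equals
$$\mathbf 1\{g\ne f^\star,\ z=f^\star\}-\mathbf 1\{g\ne f^\star,\ z\ne f^\star\}.$$
Its population mean is $\rho\Delta$, and its empirical mean is at most $0$. Each of the two events has probability at most $2L^\star+\Delta$. Applying Fact 3 to the two families of events gives
$$\rho\Delta\le C\sqrt{(2L^\star+\Delta)a_0/N}+Ca_0/N .$$
Solving for $\Delta$ gives $\Delta\le\sqrt{L^\star a/s}+a/s$ with $a=Ca_0$.

**Perceptron** (compare Bylander, 1994, and Diakonikolas et al., 2023). Run projected online gradient descent on the unit ball with
$$g_t=\big(\mathrm{sign}\langle w_t,x_t\rangle-(2z_t-1)/\rho\big)x_t .$$
Since $\|g_t\|\le2/\rho$, the regret bound gives $\sum_t\langle g_t,w_t-w^\star\rangle\le C\sqrt N/\rho$.

We have $\mathbb E[2z-1\mid x,y]=\rho(2y-1)$. So, given the past, the mean of $\langle g_t,w_t-w^\star\rangle$ is at least $2\gamma$ times the error of $w_t$. By Azuma's inequality, the average error of the iterates is at most $C\gamma^{-1}\sqrt{\log(2/\delta)/s}$ with probability $1-\delta$. Their majority vote has at most twice this error.

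## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5(a)

Write $\iota=\sqrt{-1}$, and set
$$\sigma=\sqrt{1+k\ell},\qquad A=\sqrt{20/\tau},\qquad\theta_0=\frac1{20A},\qquad\theta=\frac{\theta_0}\sigma .$$
Note that $\theta^2\ell\le\theta_0^2/k$. Let $\omega_i=e^{\iota\theta R_i}$, let $\bar\omega$ be the mean of the $\omega_i$, and let $\Omega=e^{-\iota\theta k\bar r}\bar\omega$. If $|\Omega-1|\le1/2$, define
$$\chi=e^{-\iota\theta(k-1)\bar r}\,\Omega^{-(k-1)/k}$$
using the principal branch. Otherwise set $\chi=0$. Run $\mathrm{Sim}$ with (1) replaced by
$$\tilde y_j=f_j+\bar r+\frac{\mathrm{Im}\,[\chi(\omega_{i(j)}-\bar\omega)]}{\sin\theta}.$$

In this proof, $O(\cdot)$ may depend on $\tau$. Since $|\chi|\le2$, we always have $|\tilde y_j-y_j|=O(\sigma)$. It remains to bound the cell sums.

Let $\mu=\mathbb Er$ and $\Phi=\mathbb Ee^{\iota\theta r}$. Consider one of the four cells $S$, with probability $\pi$ and residual value $t$, and put $n_i=|S\cap B_i|$. Then
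$$\mathbb E[(n_i-k\pi)\omega_i]=k\pi\,\Phi^{k-1}(e^{\iota\theta t}-\Phi),$$
and this variable has variance at most $k\pi$. Also $\mathrm{Var}(\omega_i)\le\theta^2k\ell\le\theta_0^2$. By Chebyshev's inequality, with probability at least $1-\tau/2$ the following ten bounds hold (the last two for each cell):
$$|\bar r-\mu|\le A\sqrt{\ell/N},\qquad|\bar\omega-\Phi^k|\le A\theta_0/\sqrt n,\qquad\big||S|-N\pi\big|\le A\sqrt{N\pi},$$
$$\Big|\sum_i(n_i-k\pi)\omega_i-N\pi\Phi^{k-1}(e^{\iota\theta t}-\Phi)\Big|\le A\sqrt{N\pi}.$$
This event depends only on the table, and we work on it from now on.

Let $\Phi_1=e^{-\iota\theta\bar r}\Phi$. Then
$$|\Phi_1-1|\le\theta|\bar r-\mu|+\theta^2\ell/2\le0.1/k,\qquad|\Omega-\Phi_1^k|\le0.05/\sqrt n .$$
So both $\Omega$ and $\Phi_1^k$ lie within $1/2$ of $1$, and $\log(\Phi_1^k)=k\log\Phi_1$. The map $\zeta\mapsto\zeta^{-(k-1)/k}$ is $4$-Lipschitz on this disc. Hence $\chi\Phi^{k-1}=1+O(1/\sqrt n)$.

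We also have $\pi|e^{\iota\theta t}-\Phi|^2\le\mathrm{Var}(e^{\iota\theta r})\le1/k$, so $N\pi|e^{\iota\theta t}-\Phi|/\sqrt n\le\sqrt{N\pi}$. Combining these estimates,
$$\chi\sum_in_i(\omega_i-\bar\omega)=\chi\Big[\sum_i(n_i-k\pi)\omega_i-(|S|-N\pi)\bar\omega\Big]=N\pi(e^{\iota\theta t}-\Phi)+O(\sqrt{N\pi}).$$

Residuals lie in $\{-1,0,1\}$, so $\mathrm{Im}(e^{\iota\theta t}-\Phi)=(t-\mu)\sin\theta$ exactly. Therefore
$$\sum_{j\in S}(\tilde y_j-y_j)=|S|(\bar r-\mu)-(|S|-N\pi)(t-\mu)+O(\sigma\sqrt{N\pi}).$$
For a nonempty cell, $N\pi\le2|S|+A^2=O(|S|)$, so this sum is $O(\sigma\sqrt{|S|})$.

Condition (2) thus holds with $\beta=O(\rho\sigma)$. Apply Lemma 1 conditionally on the examples and the table, with $\tau/4$ in place of $\tau$ and $p=\max\{2,\log(4/\tau)\}$. For small $c_\tau$, the conditional total variation is at most $\tau/2$. Adding the failure probability $\tau/2$ proves (a). ∎

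### D.2 Proof of Theorem 5(b)

Take $f=0$, and name three points of $\mathcal X$ as $-1,0,1$. Define $\mathcal D^\theta$ as follows. With probability $1-2\ell$, $x=0$ and $y=0$. Otherwise $x$ is a uniform sign and $\Pr[y=1\mid x]=(1+\theta x)/2$. Then $\mathcal L(f)=\ell$. We compare $\mathcal D^0$ with $\mathcal D^\theta$ for $\theta=1/(10\sqrt n)$.

The next calculation is of the kind used for broken samples by Bai and Hsing (2005). In one bag, condition on the set of positions with $x_j\ne0$, and let $K$ be its size. Under $\mathcal D^0$, the variables $x_j$ and $s_j=2y_j-1$ at these positions are independent uniform signs. The likelihood ratio of the observed bag is
$$\mathbb E_0\Big[\prod_j(1+\theta x_js_j)\ \Big|\ x,\ \sum_js_j\Big]=\sum_I\theta^{|I|}\,\frac{e_{|I|}(s)}{\binom K{|I|}}\prod_{j\in I}x_j .$$
Since $\mathbb E_0\,e_h(s)^2=\binom Kh$, its second moment is $\sum_{h=0}^K\theta^{2h}\le1+\frac1{99n}$.

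The $\chi^2$ divergence between the two laws of $n$ bags is therefore at most $e^{1/99}-1$, and their total variation is below $1/10$. If a $\frac1{10}$-simulator exists, the two laws of $m$ noisy examples are within total variation $3/10$.

On the other hand, $\sum_{j\le m}x_j(2z_j-1)$ has means $0$ and $2m\ell\rho\theta$ under these two laws, and variance at most $2m\ell$ under both. By Chebyshev's inequality, their total variation is at least $1-4/(m\ell\rho^2\theta^2)$. Hence $m\ell\rho^2\theta^2\le6$, which is the claim. ∎

### D.3 Proof of Proposition 2

We use the Zipf model of Hutter (2021). The point $x\in\mathbb N$ has mass $p_x\propto x^{-1/(1-\nu)}$, and the labels are an arbitrary function of $x$. Memorization has expected error at most $\sum_xp_xe^{-tp_x}=O(t^{-\nu})$, as one sees by splitting the sum at $x=t^{1-\nu}$.

For the lower bound, choose the labeling uniformly at random.

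First, let $I=\lceil8n\log(k+1)+24\rceil$. Given the instances and its seed, a rule has at most $(k+1)^n$ possible outputs. Each of them errs on fewer than $I/4$ of the first $I$ points with probability at most $e^{-I/8}$. So with probability at least $0.9$, the error is at least $Ip_I/4=\Omega(I^{-\nu/(1-\nu)})$.

Second, choose $J=\Theta((nk)^{1-\nu})$ with $J\ge48$ and $nk\,p_J\le1/40$. By Markov's inequality, with probability at least $0.95$, at least half of the points in $(J,2J]$ appear in no bag. Their labels are independent of the data. So the rule errs on at least a quarter of them with probability at least $1-e^{-J/16}\ge0.95$. This gives error at least $Jp_{2J}/8=\Omega((nk)^{-\nu})$.

Both bounds hold together with probability at least $0.8$, and hence they do so for some fixed labeling. ∎

## Appendix E. Technical Lemmas

**Fact 1** (Hoeffding's and Bernstein's inequalities; Hoeffding, 1963, Theorem 4, for sampling without replacement). *Let $X$ be a sum of $m$ draws, independent or without replacement, from a population with mean $0$, variance at most $v$ and values in $[-b,b]$. For $p\ge2$,*
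$$\|X\|_p\le C\min\big\{b\sqrt{mp},\ \sqrt{mvp}+bp\big\}.$$

**Fact 2** (Hypercontractivity; O'Donnell, 2014, Chapter 10). *Let $g$ be a polynomial of degree at most $h$ in independent bits with biases in $[1/4,3/4]$. For $p\ge2$, $\|g\|_p\le(2\sqrt p)^h\|g\|_2$.*

**Fact 3** (Relative deviations; Boucheron et al., 2005, Theorem 5.1). *Let a family of events have growth function $\Pi$, and put $a_0=\log(8\Pi(2N)/\delta)$. With probability at least $1-\delta$ over $N$ i.i.d. points, every event $E$ in the family has empirical frequency within $C\big(\sqrt{\Pr[E]\,a_0/N}+a_0/N\big)$ of $\Pr[E]$.*
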